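# A Tribonacci Barrier for Steffensen-Type Methods: The Maximal Order from First-Order Divided Differences in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a scalar equation, $N$ function values yield a derivative-free method of order $2^{N-1}$. We determine what replaces this order for Steffensen-type methods in high dimension. A method may choose $N$ points by any deterministic adaptive rule and use the operator values and all first-order divided differences at these points. For the integral divided difference in a real Banach space of dimension at least $N$, the maximal order, with error constants uniform in the operator, is the tribonacci number $T_N=2,4,7,13,24,\dots$ for $N=2,3,4,5,6,\dots$. The same holds for the coordinatewise divided difference in $\mathbb R^n$ with $n\ge5N$. In infinite dimension, no method with memory that uses integral divided differences exceeds the worst-case R-order $1.839\ldots$ per point, so Potra's method is optimal. In $\mathbb R^n$, under the same dimension conditions, the bound $T_N$ holds for each Borel method at every simple real zero of almost every polynomial system of a given degree at least four. Finally, for $N\ge4$, integral divided differences permit the uniform order $2^{N-1}$ exactly when the dimension is at most two.

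**Keywords:** Steffensen's method; maximal order; divided difference; Banach space; Kung–Traub bound

**MSC:** 65J15; 65H10; 65Y20

## 1. Introduction

Many problems in the applied sciences lead to an equation

$$G(x)=0,\tag{1}$$

where $G:\mathbb D\subseteq\mathbb E\to\mathbb E$ and $\mathbb E$ is a real Banach space. Newton's method for (1) needs the derivative $G'$. Steffensen-type methods use instead a divided difference, that is, a bounded linear operator with $[a,b;G](a-b)=G(a)-G(b)$. Two choices are standard. The *integral* divided difference is

$$[a,b;G]=\int_0^1G'\big(b+\xi(a-b)\big)\,d\xi.\tag{2}$$

The *coordinatewise* divided difference in $\mathbb R^n$ has the $l$th column

$$\int_0^1\partial_lG\big(a^1,\dots,a^{l-1},\,b^l+\xi(a^l-b^l),\,b^{l+1},\dots,b^n\big)\,d\xi,\tag{3}$$

which is an ordinary difference quotient when $a^l\ne b^l$.

Behl, Argyros and Alansari [1] study the convergence in Banach spaces of several fourth-order methods built on three points $x,u,y$. One of them, which comes from [2,3], is

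$$\begin{aligned}u&=x+G(x),\qquad y=x-[u,x;G]^{-1}G(x),\\ x^+&=y-\big([y,x;G]+[u,y;G]-[u,x;G]\big)^{-1}G(y).\end{aligned}\tag{4}$$

Order four from three points agrees with the scalar order $2^{N-1}$ of Kung and Traub [4]. We ask how far this agreement extends.

Fix one of the two divided differences. A *method* generates *nodes* $x_0,x_1,\dots$, where $x_{k+1}$ is an arbitrary function of $x_0$ and the data

$$G(x_i),\qquad[x_i,x_j;G],\qquad 0\le i,j\le k,\quad j\ne i.\tag{5}$$

An *$N$-point method* returns $x_N$. The rules may be discontinuous and may use all past data. Nodes may be far from the solution, and they may coincide, so a derivative can be obtained for the price of two nodes. Only nodes are counted: the divided differences and all linear algebra are free.

To our knowledge, earlier work leaves the following points open.

- ($L_1$) The scalar Kung–Traub bound has recently been proved [5], as has the corresponding bound for systems with function and Jacobian evaluations [6]. For four points the scalar bound is eight, whereas the schemes for systems in [3,7] reach seven. It is not known whether this gap can be closed.
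- ($L_2$) With memory, the scalar bound is two per evaluation [8]. Potra's method for operator equations [9] reaches $1.839\ldots$ per node.
- ($L_3$) The bounds in [6] come from specially constructed scalar equations embedded in systems. They do not detect the dimension or describe typical systems.
- ($L_4$) Orders are usually derived for (2), while programs use (3), and the order can depend on this choice [10].

Define the tribonacci numbers by

$$T_{-1}=0,\qquad T_0=T_1=1,\qquad T_{k+1}=T_k+T_{k-1}+T_{k-2}\quad(k\ge1).$$

They grow like $\beta^k$, where $\beta=1.839\ldots$ solves $\beta^3=\beta^2+\beta+1$. We prove the following results. The notion of uniform order is defined in Section 3.

- ($L_1$)′ For (2) and $\dim\mathbb E\ge N$, the maximal uniform order of $N$-point methods is $T_N$.
- ($L_2$)′ For (2) and $\dim\mathbb E=\infty$, the maximal worst-case R-order per node is $\beta$.
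- ($L_3$)′ For (2) in $\mathbb R^n$ with $n\ge N$, each Borel method obeys the bound $T_N$ on almost every polynomial system of a given degree at least four. For $N\ge4$, the uniform order $2^{N-1}$ is attainable with (2) if and only if $\dim\mathbb E\le2$.
- ($L_4$)′ The maximal order $T_N$ and the statement on almost every system also hold for (3) when $n\ge5N$.

The method that attains $T_N$ is essentially Potra's [9], started by a Steffensen step. Bounding the order through problems with identical data is classical [8,11]. Keeping the solution away from the span of the queries is a device of Nemirovsky and Yudin [12], recently applied to fixed points in [13]. Our planar method uses Kergin interpolation [14,15], which is known to need only first-order data in the plane [16]. The main new ingredient is Lemma 2, which hides a perturbation of the optimal size from all the data (5), wherever the nodes are placed.

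## 2. Convergence Analysis I: The Attainable Order

Since $T_k\ge T_{k-1}+T_{k-2}$ for $k\geq1$, we have

$$T_{k+1}\le2T_k\quad(k\ge0),\qquad 3T_{m-1}\le2T_{m-1}+2T_{m-2}\le T_{m+1}\quad(m\ge2).\tag{6}$$

Consider the method

$$x_1=x_0+G(x_0),\qquad x_{k+1}=x_k-B_k^{-1}G(x_k)\quad(k\ge1),\tag{7}$$

where $B_1=[x_1,x_0;G]$ and

$$B_k=[x_k,x_{k-2};G]+[x_{k-1},x_k;G]-[x_{k-1},x_{k-2};G]\quad(k\ge2).$$

The map $x_0\mapsto x_3$ is method (4). Write $U[x,\rho]$ for the closed ball with center $x$ and radius $\rho$.

Assume, for all $a,a',b,b'\in U[x^*,\rho]\subset\mathbb D$:

- ($H_1$) $G(x^*)=0$, the operator $P=[x^*,x^*;G]$ is invertible, and $\|G(a)\|\le M\|a-x^*\|$.
- ($H_2$) $\|P^{-1}([a,b;G]-[a',b';G])\|\le K(\|a-a'\|+\|b-b'\|)$.
- ($H_3$) $\|P^{-1}([a,b;G]-[a',b;G]-[a,b';G]+[a',b';G])\|\le K\|a-a'\|\,\|b-b'\|$.

These conditions hold near a simple zero of a $C^3$ operator for both (2) and (3), because the divided difference is then a $C^2$ function of $(a,b)$.

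**Theorem 1.** *Assume ($H_1$)–($H_3$). Let $r=\min\{\rho,1,1/(11K)\}$ and suppose that $\theta=(1+M)\|x_0-x^*\|/r<1$. Then method (7) is well defined and*

$$\|x_k-x^*\|\le r\theta^{T_k}\qquad(k\ge0).\tag{8}$$

**Proof.** For $k=0,1$, estimate (8) follows from ($H_1$). Suppose that it holds up to some $k\ge1$. Condition ($H_2$) for $k=1$, and ($H_3$) for $k\ge2$, give

$$\|P^{-1}(B_k-[x_k,x_k;G])\|\le4Kr\,\theta^{T_{k+1}-T_k}.$$

By ($H_2$) and (6),

$$\|P^{-1}(B_k-P)\|\le6Kr,\qquad\|P^{-1}(B_k-[x_k,x^*;G])\|\le5Kr\,\theta^{T_{k+1}-T_k}.$$

Hence $B_k$ is invertible and $\|B_k^{-1}P\|\le(1-6Kr)^{-1}$. Since $5Kr\le1-6Kr$, the identity

$$x_{k+1}-x^*=B_k^{-1}\big(B_k-[x_k,x^*;G]\big)(x_k-x^*)\tag{9}$$

completes the induction. □

**Remark 1.** For fixed $N$, moving each $x_k$ by at most $\|G(x_0)\|^{T_k}$ changes only the constants. Thus order $T_N$ is attained with distinct nodes.

## 3. Convergence Analysis II: The Barrier

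We work under either of the following conditions.

- ($C_1$) The divided difference is (2) and $\dim\mathbb E\ge N$. The value $N=\infty$ is allowed if $\dim\mathbb E=\infty$.
- ($C_2$) The divided difference is (3), $\mathbb E=\mathbb R^n$ has the maximum norm, and $n\ge5N$.

For a continuous polynomial $p$ on $\mathbb E$, scalar or vector valued, let $\|p\|$ be its supremum norm on $U[0,1]$. By one-variable coefficient bounds and polarization, its derivatives on this ball are bounded by $C\|p\|$, where $C$ depends only on the degree.

Let $\mathcal K_d$ consist of the polynomial operators of degree at most $d$ that satisfy $\|G'(x)-I\|\le1/2$ on $U[0,1]$ and have a zero $x^*$ there. This zero is unique in the ball. An $N$-point method has *uniform order* $\gamma$ if for each $d$ there are $C,\varepsilon_0>0$ such that

$$\|x_N-x^*\|\le C\|x_0-x^*\|^\gamma\quad\text{whenever }x_0=0,\ G\in\mathcal K_d,\ \|x^*\|\le\varepsilon_0 .$$

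Any order estimate whose constants depend only on bounds for the derivatives of $G$ and for $G'(x^*)^{-1}$ implies this property. Uniformity is dropped in Theorem 3.

Take $x_0=0$. A scalar polynomial is *invisible at $x_0,\dots,x_m$* if all its data (5) at these nodes vanish. Adding a vector multiple of such a polynomial to $G$ leaves $x_0,\dots,x_{m+1}$ unchanged.

Under ($C_1$), define

$$V_j=\operatorname{span}\{x_0,\dots,x_j\},\qquad h_j(\zeta)=\operatorname{dist}(\zeta,V_j).$$

Under ($C_2$), split the coordinates into five consecutive blocks, each of length at least $N$. Define $V_j^{(i)}$ and $h_j^{(i)}$ in the same way from the $i$th blocks of the vectors, and put $h_j=\min_ih_j^{(i)}$. In both cases the spans have dimension at most $j$, and $h_j$ is 1-Lipschitz and nonincreasing in $j$.

The first lemma transfers the scalar construction to $\mathbb E$.

**Lemma 1.** *Consider (2). Let $0\le l<m$, $\|\zeta\|\le1$ and $D_j=\min\{1,\operatorname{dist}(\zeta-x_j,V_l)\}$. Put $\nu=1$ if $l=0$, and $\nu=2$ otherwise. There is a polynomial $p$ of degree at most $\nu+m-l$, invisible at $x_0,\dots,x_m$, with*

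$$\|p\|\le1,\qquad|p(\zeta)|\ge c\,D_0^\nu D_{l+1}\cdots D_m,$$

*where $c>0$ depends only on $m-l$.*

**Proof.** Let $J=\{0,l+1,\dots,m\}$ and $L=|J|$. For $j\in J$, the Hahn–Banach theorem gives a functional $f_j$ of norm at most one that vanishes on $V_l$ and satisfies $f_j(\zeta-x_j)=D_j$. Put $f=L^{-1}\sum_j\xi_jf_j$, with independent $\xi_j$ uniform on $[-1,1]$. Each event $|f(\zeta-x_j)|<D_j/(2L^2)$ has probability at most $1/(2L)$. Fix an $f$ for which none of them occurs, and set

$$p=\pi\circ f,\qquad\pi(\xi)=\xi^\nu\prod_{j=l+1}^m\frac{\xi-f(x_j)}{1+|f(x_j)|}.$$

Then $\|p\|\le1$. The lower bound follows from $1+|f(x_j)|\le2+|f(\zeta-x_j)|$.

For $i\ne j$, the polynomial $\pi$ is divisible by $(\xi-f(x_i))(\xi-f(x_j))$. Also, $[x_i,x_j;p]$ equals $f$ times the scalar divided difference of $\pi$ at $f(x_i),f(x_j)$. Hence $p$ is invisible. □

Lemma 1 alone leads to the bound $2^{N-1}$. The next lemma uses several directions at once.

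**Lemma 2.** *Consider either divided difference, with the corresponding functions $h_j$. Let $m\ge1$, $A\ge1$, $0<\theta\le1$ and $\|\zeta\|\le1$. Suppose that*

$$h_j(\zeta)\ge A\theta^{T_j}\qquad\text{for }\max\{0,m-2\}\le j\le m.$$

*Then there is a polynomial $p$ of degree at most four, invisible at $x_0,\dots,x_m$, with*

$$\|p\|\le1,\qquad|p(\zeta)|\ge c_0A^2\theta^{T_{m+1}},$$

*where $c_0>0$ is an absolute constant.*

**Proof.** The letters $c,C$ denote absolute positive constants, and $\delta=1/100$. For $m\ge2$, write $y=x_{m-1}$, $z=x_m$ and

$$\sigma=h_{m-2}(\zeta),\qquad\tau=h_{m-1}(\zeta),\qquad\omega=h_m(\zeta),$$

so that $1\ge\sigma\ge\tau\ge\omega>0$. By (6), it suffices for $m\ge2$ to find an invisible $p$ with

$$\frac{|p(\zeta)|}{\|p\|}\ge c\min\{\sigma\tau\omega,\ \sigma^2\tau^2,\ \tau^3\}.\tag{10}$$

*The integral divided difference.* Choose functionals $f_j$ of norm one that vanish on $V_j$ and satisfy $f_j(\zeta)=h_j(\zeta)$. For $m=1$, take $p=f_1^2$.

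For $m\ge2$, put $s=f_{m-2}$, $t=f_{m-1}$, $w=f_m$ and

$$Y=\min\{1,\operatorname{dist}(\zeta-y,V_{m-2})\},\qquad Z=\min\{1,\operatorname{dist}(\zeta-z,V_{m-2})\}.$$

Then $Y\ge\tau$ and $Z\ge\omega$. Lemma 1 with $l=m-2$ gives an invisible polynomial of degree at most four with

$$|p(\zeta)|/\|p\|\ge c\,\sigma^2YZ.\tag{11}$$

This proves (10) if $Y=1$ or $YZ\ge\delta\tau^2$.

Suppose therefore that $Y<1$ and $YZ<\delta\tau^2$. Then $Z<\delta\tau$, and

$$|s(y)-\sigma|\le Y,\qquad|s(z)-\sigma|\le Z,\qquad|t(z)-\tau|\le Z.$$

Define

$$\lambda=\frac{t}{t(z)},\qquad\mu=\frac{s}{s(z)}-\lambda,\qquad\alpha=\frac{s(y)}{s(z)}.\tag{12}$$

The functional $\lambda$ equals one at $x_m$ and vanishes at the other nodes. The functional $\mu$ equals $\alpha$ at $x_{m-1}$ and vanishes at the other nodes. Since $\int_0^1\xi(3\xi-2)\,d\xi=0$, the quadratic

$$q=\lambda(3\lambda-2)-\mu(3\mu-2\alpha)$$

has mean zero on the segment from $x_i$ to $x_j$ whenever $i\ne j$. Put $p=wq$. On each such segment $w$ vanishes, so $p(x)=0$ and $p'(x)=q(x)w$ there. Thus $p$ is invisible.

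The terms in $t^2$ cancel in $q$, because

$$q=3(\lambda-\mu)\frac{s}{s(z)}-2\lambda+2\alpha\mu .$$

We have $\|\lambda\|\le2/\tau$, $\|\mu\|\le4/\tau$, $\|s/s(z)\|\le2/\sigma$ and $|\alpha|\le2(\sigma+Y)/\sigma\le4/\sigma$. Hence $\|p\|\le C/(\sigma\tau)$. At $\zeta$,

$$|\lambda(\zeta)-1|\le\frac{2Z}\tau\le2\delta,\qquad|\mu(\zeta)|\le\frac{4Z}\tau\le4\delta,\tag{13}$$

and

$$|\alpha\mu(\zeta)|\le\frac{8Z}{\tau}+\frac{8YZ}{\sigma\tau}\le16\delta .$$

It follows that $q(\zeta)\ge1/2$ and $p(\zeta)\ge\omega/2$, which proves (10).

*The coordinatewise divided difference.* Choose functionals $f_j^{(i)}$ of norm one that depend only on block $i$, vanish at $x_0,\dots,x_j$, and equal $h_j^{(i)}(\zeta)$ at $\zeta$. In any column of $[x_i,x_j;p]$, the earlier coordinates are frozen at those of $x_i$ and the later ones at those of $x_j$. In particular, $p=f_1^{(1)}f_1^{(5)}$ settles the case $m=1$.

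Let $m\ge2$. Suppose first that $|\zeta^l-z^l|\ge\delta\tau$ for some coordinate $l$ in block 2 or 4. Take

$$p(x)=f_{m-1}^{(1)}(x)\,\frac{x^l-z^l}{1+|z^l|}\,f_{m-1}^{(5)}(x).$$

The product of the last two factors vanishes at every node, so the values of $p$ and the columns in block 1 vanish. The same argument with the first two factors applies to block 5. Column $l$ is a multiple of $f_{m-1}^{(1)}(x_i)f_{m-1}^{(5)}(x_j)$, which is zero because $i$ and $j$ are not both $m$. Thus $p$ is invisible. Moreover, $\|p\|\le1$ and $|p(\zeta)|\ge\delta\tau^3/3$.

Otherwise, define $\lambda,\mu$ by (12) with $s=f_{m-2}^{(2)}$ and $t=f_{m-1}^{(2)}$. Define $\tilde\lambda,\tilde\mu$ in the same way from block 4, and take

$$p=f_m^{(3)}\,(\lambda\tilde\lambda-\mu\tilde\mu).$$

The factor $f_m^{(3)}$ annihilates the values of $p$ and the columns in blocks 2 and 4. The columns in block 3 are multiples of $\lambda(x_i)\tilde\lambda(x_j)-\mu(x_i)\tilde\mu(x_j)$, and both products vanish for $i\ne j$. Thus $p$ is invisible.

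With $S=\lambda+\mu$ and $\tilde S=\tilde\lambda+\tilde\mu$, we have

$$\lambda\tilde\lambda-\mu\tilde\mu=S\tilde\lambda+\lambda\tilde S-S\tilde S.$$

Here $\|S\|,\|\tilde S\|\le2/\sigma$ and $\|\lambda\|,\|\tilde\lambda\|\le2/\tau$, so $\|p\|\le C/(\sigma\tau)$. At $\zeta$, all four functionals are within $2\delta$ of one. Hence $p(\zeta)\ge\omega/2$, and (10) follows. □

We can now prove the main result.

**Theorem 2.** *Assume ($C_1$) or ($C_2$). There is an absolute constant $c>0$ with the following property. For every method started at $x_0=0$ and every $0<\varepsilon\le1/2$, there is $G\in\mathcal K_4$ such that $\varepsilon/2\le\|x_0-x^*\|\le3\varepsilon/2$ and*

$$\|x_k-x^*\|\ge(c\varepsilon)^{T_k}\qquad\text{for all integers }0\le k\le N.\tag{14}$$

**Proof.** Let $A\ge16$ be an absolute constant, to be fixed below, and put

$$\theta=\varepsilon/A^2,\qquad\eta_k=2^kA\,\theta^{T_k}.$$

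Since $\eta_{k+1}\le\eta_k/4$ for $k\ge1$,

$$\sum_{i>k}3\eta_i\le\eta_k\quad(k\ge1),\qquad\sum_{i\ge1}3\eta_i\le4\eta_1\le\varepsilon/2.\tag{15}$$

Choose $\zeta_0$ with $\|\zeta_0\|=h_0(\zeta_0)=\varepsilon$, and let $G_0(x)=x-\zeta_0$. We construct operators $G_k\in\mathcal K_4$ with zeros $\zeta_k$. Given $G_{k-1}$, let $x_0,\dots,x_k$ be the nodes that the method generates for it.

*Choice of the new zero.* Put $\Pi_k=V_k$ if $k<N$, and $\Pi_N=\{x_N\}$. This is a proper closed affine subspace, so some functional $f$ of norm one is constant on it. Take a unit vector $v$ with $f(v)\ge2/3$. One of the points $\zeta_k=\zeta_{k-1}\pm3\eta_kv$ satisfies

$$\|\zeta_k-\zeta_{k-1}\|\le3\eta_k,\qquad\operatorname{dist}(\zeta_k,\Pi_k)\ge2\eta_k.\tag{16}$$

Under ($C_2$) and for $k<N$, make this choice separately in each block, with $V_k^{(i)}$ in place of $\Pi_k$. By (15) and the earlier choices, $\varepsilon/2\le\|\zeta_k\|\le3\varepsilon/2$ and $h_j(\zeta_k)\ge\eta_j$ for $j<k$.

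*Choice of the new operator.* For $k=1$, let $p_1$ be a norming functional of $\zeta_1$. It is invisible at $x_0$, and $p_1(\zeta_1)\ge\varepsilon/2$. For $k\ge2$, apply Lemma 2 with $m=k-1$ and with $2^{k-3}A$ in place of $A$. It gives $p_k$, invisible at $x_0,\dots,x_{k-1}$, with

$$\|p_k\|\le1,\qquad|p_k(\zeta_k)|\ge c_04^{k-3}A^2\theta^{T_k}.$$

Set

$$G_k(x)=G_{k-1}(x)-\frac{p_k(x)}{p_k(\zeta_k)}\,G_{k-1}(\zeta_k).$$

Then $G_k(\zeta_k)=0$, and $G_k$ generates the same nodes $x_0,\dots,x_k$. Since $\|G_{k-1}(\zeta_k)\|\le5\eta_k$,

$$\|G_1-G_0\|\le\frac{20}A,\qquad\|G_k-G_{k-1}\|\le\frac{320}{c_0A}\,2^{-k}\quad(k\ge2).$$

These bounds sum to at most $(20+160/c_0)/A$. For a sufficiently large absolute $A$, we therefore have $\|G_k'(x)-I\|\le1/2$ on $U[0,1]$ at every step, and the induction continues.

*The final operator.* If $N$ is finite, take $G=G_N$ and $x^*=\zeta_N$. Otherwise take the limits of $G_k$ and $\zeta_k$. The degrees are bounded, so the operators and their derivatives converge uniformly on bounded sets. In both cases $G\in\mathcal K_4$, $G(x^*)=0$, and $G$ generates the nodes used in the construction. By (15) and (16), $\|x_k-x^*\|\ge\eta_k\ge\theta^{T_k}$. This is (14) with $c=A^{-2}$. □

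**Corollary 1.** *Under ($C_1$) or ($C_2$) with $N$ finite, the maximal uniform order of $N$-point methods is $T_N$. For (2) and $\dim\mathbb E=\infty$, the largest R-order per node that a method can guarantee on $\mathcal K_4$ from sufficiently close starting points is $\beta$. Method (7) attains both values.*

**Proof.** Theorem 1 applies with common constants to all $G\in\mathcal K_d$ with $\|x^*\|\le1/2$. Letting $\varepsilon\to0$ in (14) excludes every uniform order above $T_N$. For $N=\infty$, (14) gives $\liminf_k\|x_k-x^*\|^{1/\gamma^k}\ge1$ for every $\gamma>\beta$. □

## 4. Special Cases and Applications

**Case 1: Typical systems.** The operator in Theorem 2 depends on the method and on $\varepsilon$. For measurable rules, almost any fixed system will do. Let $\mathcal P_d$ be the space of polynomial maps $\mathbb R^n\to\mathbb R^n$ of degree at most $d$, with Lebesgue measure.

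**Theorem 3.** *Assume ($C_1$) or ($C_2$) with $\mathbb E=\mathbb R^n$. Let $d\ge4$, and fix an $N$-point method with Borel rules. For almost every $G\in\mathcal P_d$, every simple real zero $x^*$ of $G$ and every $\gamma>T_N$, the set*

$$\{x_0:\ \|x_N-x^*\|\le\|x_0-x^*\|^\gamma\}$$

*has Lebesgue density zero at $x^*$. In particular, the order of the method at $x^*$ is at most $T_N$.*

**Proof.** Give the coefficients of $G$ the standard Gaussian distribution, which has the same null sets. By the implicit function theorem, the pairs $(G,x^*)$ are covered by countably many graphs of bounded smooth maps $\zeta:\mathcal N\to\mathbb R^n$. Here $\mathcal N\subset\mathcal P_d$ is bounded and open, and $\zeta(G)$ is a simple zero of $G$. Fix one such map and a number $\kappa>0$. The constants below do not depend on $x_0$ or $\varepsilon$.

Let $0<\varepsilon\le1/2$ and $\theta_k=\varepsilon^{1+(k+1)\kappa}$. Fix $x_0$ within distance one of $\zeta(\mathcal N)$. For $j<N$, define $h_j=h_j(\zeta(G))$ with $x_0$ as the origin. The polynomial norms centered at these points $x_0$ are uniformly equivalent. Put $h_N=\|\zeta(G)-x_N\|$. For $1\le k\le N$, let $F_k$ be the event that $G\in\mathcal N$ and

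$$\|\zeta(G)-x_0\|\le2\varepsilon,\qquad h_j\ge\theta_j^{T_j}\ \ (j<k),\qquad h_k<\theta_k^{T_k}.$$

We claim that

$$\Pr(F_k)\le C\varepsilon^{n+\kappa}.\tag{17}$$

Condition on the data at $x_0,\dots,x_{k-1}$, which fixes $x_0,\dots,x_k$. Each observation is linear in $G$ once the earlier ones are given. By successive Gaussian conditioning (see [17]), the conditional law is that of

$$\bar G+\sum_{i,l}g_{il}\,p_i\,e_l.$$

Here $\bar G$ is fixed, the $g_{il}$ are independent standard normal variables, the $e_l$ are the coordinate vectors, and the $p_i$ form an orthonormal basis of the invisible scalar polynomials of degree at most $d$.

On $F_k$ we have $|\varphi|<\theta_k^{T_k}$, where $\varphi(G)=f(\zeta(G)-x_k)$ and $f$ is one of at most five functionals of norm one determined by the nodes. For $k<N$ these annihilate $V_k$ or the spaces $V_k^{(i)}$, and for $k=N$ any such functional will do. Implicit differentiation gives

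$$\frac{\partial\varphi}{\partial g_{il}}=-p_i(\zeta)\,f\big(G'(\zeta)^{-1}e_l\big).$$

Apply Lemma 2 with $A=1$ and $\theta=\theta_{k-1}$, or use a norming functional if $k=1$. This shows that $\max_i|p_i(\zeta)|\ge c\theta_{k-1}^{T_k}$ on $F_k$. Also, $\|fG'(\zeta)^{-1}\|\ge\|G'(\zeta)\|^{-1}\ge c$. Thus every point of $F_k$ satisfies, for some $f,i,l$,

$$|\varphi|<\theta_k^{T_k},\qquad|\partial\varphi/\partial g_{il}|\ge c\,\theta_{k-1}^{T_k}.\tag{18}$$

Fix all variables except $g_{il}$. A point where $\varphi=a$ and $\partial\varphi/\partial g_{il}\ne0$ gives a nondegenerate solution $(x,g_{il})$ of the polynomial system $G(x)=0$, $f(x-x_k)=a$. By Bézout's theorem there are at most $(d+1)^n$ such solutions. By the one-dimensional area formula, the values of $g_{il}$ that satisfy (18) have total length at most

$$C(\theta_k/\theta_{k-1})^{T_k}\le C\varepsilon^\kappa.$$

Summing over $f,i,l$ bounds the conditional probability of $F_k$ by $C\varepsilon^\kappa$. Moreover, $F_k$ implies $\|G(x_0)\|\le C\varepsilon$. This event is determined by the data and has probability at most $C\varepsilon^n$. Hence (17) holds.

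Let $W_\varepsilon(G)$ be the set of $x_0$ with $\|x_0-\zeta(G)\|\le2\varepsilon$ and $h_N<\theta_N^{T_N}$. For such an $x_0$, either some $F_k$ occurs or $h_0<\theta_0$. The points of the second kind have volume at most $C\varepsilon^{n+\kappa}$. By (17) and Fubini's theorem,

$$\int_{\mathcal N}\varepsilon^{-n}\operatorname{vol}W_\varepsilon(G)\,d\Pr(G)\le C\varepsilon^\kappa .$$

Summing over $\varepsilon=2^{-i}$ shows that $\varepsilon^{-n}\operatorname{vol}W_\varepsilon(G)\to0$ along this sequence for almost every $G\in\mathcal N$. If $\gamma>(1+(N+1)\kappa)T_N$, then $(2\varepsilon)^\gamma<\theta_N^{T_N}$ for small $\varepsilon$, and the density statement follows for this $\gamma$. Finally, let $\kappa$ tend to zero along a sequence. □

**Case 2: Low dimension.** Some dimension condition is necessary in Theorem 2. The next result identifies the spaces in which the scalar order survives.

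**Theorem 4.** *Consider the integral divided difference and $N\ge4$.*

*(i) If $\dim\mathbb E\in\{1,2\}$, the maximal uniform order of $N$-point methods is $2^{N-1}$.*

*(ii) If $\dim\mathbb E\ge3$, the maximal uniform order is seven for $N=4$, and is at most $15\cdot2^{N-5}<2^{N-1}$ for $N\ge5$.*

**Proof.** *Attainment in (i).* Define the symmetric $j$-linear maps

$$[y_0,\dots,y_j;G]=\int_{\xi_i\ge0,\ \sum\xi_i\le1}G^{(j)}\Big(y_0+\sum_{i=1}^j\xi_i(y_i-y_0)\Big)\,d\xi .$$

They satisfy

$$[y_0,\dots,y_j;G](y_i-y_l,\cdot,\dots,\cdot)=[\dots,\widehat{y_l},\dots;G]-[\dots,\widehat{y_i},\dots;G],\tag{19}$$

where a hat marks an omitted point. Indeed, for powers of a linear functional this is the scalar recurrence for divided differences, and the general case follows by linearity and polynomial approximation.

Suppose that the nodes are distinct and, in dimension two, that no three are collinear. The differences of any three nodes then span $\mathbb E$. Hence (19) determines all higher divided differences at distinct nodes from the data (5). Use (7) with $B_k$ replaced by

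$$B_k=\sum_{j=1}^k[x_k,\dots,x_{k-j};G](x_k-x_{k-1},\dots,x_k-x_{k-j+1},\cdot).$$

Move $x_{k+1}$ by at most $\|G(x_0)\|^{2^k}$ to keep the nodes in general position. By (19), the sum telescopes:

$$G'(x_k)-B_k=[x_k,x_k,x_{k-1},\dots,x_0;G](x_k-x_{k-1},\dots,x_k-x_0,\cdot).$$

Let $\varepsilon=\|x_0-x^*\|$. If $\|x_j-x^*\|=O(\varepsilon^{2^{j-1}})$ for $1\le j\le k$, the right side is $O(\varepsilon^{2^{k-1}})$. Then (9) gives $\|x_{k+1}-x^*\|=O(\varepsilon^{2^k})$, uniformly on $\mathcal K_d$.

*The upper bounds.* Repeat the construction in Theorem 2 in the class $\mathcal K_N$, with other subspaces $\Pi_k\ni x_k$ and with exponents $1=S_0=S_1<S_2<\cdots$ in place of $T_k$. The constant $A$ may now depend on $N$. To exclude orders above $S_N$, it suffices to find invisible polynomials with

$$\|p_k\|\le1,\qquad|p_k(\zeta_k)|\ge c_NA^2\theta^{S_k}\qquad(2\le k\le N),\tag{20}$$

where $c_N>0$ depends only on $N$. Since $\|\zeta_k-x_j\|\ge A\theta^{S_j}$ for $j<k$, Lemma 1 with $l=0$ gives (20) whenever $S_k=S_0+\dots+S_{k-1}$. Taking $\Pi_k=\{x_k\}$ and $S_k=2^{k-1}$ completes (i).

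For (ii), take $(S_k)=(1,1,2,4,7,15,30,60,\dots)$. Once $x_2$ is known, choose a functional $t$ of norm one that vanishes on $V_2$. This is possible because $\dim\mathbb E\ge3$. Use

$$\Pi_1=V_1,\qquad\Pi_2=\ker t,\qquad\Pi_3=x_3+\ker t,\qquad\Pi_k=\{x_k\}\quad(k\ge4).$$

Lemma 2 gives (20) for $k=2,3$, and Lemma 1 gives it for $k\ge5$.

It remains to treat $k=4$. Write $\zeta=\zeta_4$, and define $y,z,s,\sigma,Y,Z$ as in the proof of Lemma 2 with $m=3$. After changing the sign of $t$ if necessary,

$$\sigma\ge A\theta,\qquad\tau:=t(\zeta)\ge A\theta^2,\qquad\omega:=|t(\zeta-z)|\ge A\theta^4 .$$

Also $\sigma\ge\tau$, $Y\ge\tau$ and $Z\ge\min\{1,\omega\}\ge\theta^4$. If $YZ\ge\delta\theta^5$, then (11) gives (20).

Otherwise, $Y<\delta\theta\le\delta\sigma$ and $Z<\delta\theta^3\le\delta\tau$. Define $\lambda,\mu,\alpha$ by (12). Then $|\alpha|\le2$ and (13) holds. Put

$$p=\lambda^2(\lambda-1)+\mu^2(\mu-\alpha).$$

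Both summands are invisible at $x_0,\dots,x_3$ by the divisibility argument in Lemma 1. Since $\lambda^3+\mu^3=(\lambda^2-\lambda\mu+\mu^2)\,s/s(z)$, we have $\|p\|\le C/(\sigma\tau^2)$. Moreover, $|\lambda(\zeta)-1|=\omega/t(z)$ and $Z^2\le\delta^2\theta^6\le\delta^2\omega\tau$. Therefore

$$|p(\zeta)|\ge\frac\omega{2\tau}-\frac{48Z^2}{\tau^2}\ge\frac\omega{4\tau}.$$

Thus $|p(\zeta)|/\|p\|\ge c\sigma\tau\omega\ge cA^2\theta^7$, which proves (20). Order seven is attained by Theorem 1. □

**Remark 2.** Suppose that $G(x)=\sum_lg_l(x^l)$ is a sum of functions of single coordinates, as in Examples 1, 3, 4 and 6 of [1]. If the nodes differ in every coordinate, the scalar recurrence recovers all higher divided differences from (5), column by column. The method in Theorem 4(i) then has order $2^{N-1}$ in every $\mathbb R^n$. Orders measured on such test problems can therefore exceed those valid for general systems.

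## 5. Numerical Applications

Table 1 lists the maximal uniform orders for the integral divided difference.

**Table 1.** Maximal order of $N$-point methods.

| $N$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| $\dim\mathbb E\le2$ | 2 | 4 | 8 | 16 | 32 | 64 | 128 |
| $\dim\mathbb E\ge N$ | 2 | 4 | 7 | 13 | 24 | 44 | 81 |

The first loss can be seen in a computation that is exact.

**Example 1.** Let $\mathbb E=\mathbb R^5$ with the maximum norm, let $0<\varepsilon<1$, and put

$$p(\xi)=\xi_4(2\xi_3-\varepsilon\xi_2)(3\xi_2-2\varepsilon),$$

$$G_\pm(\xi)=\big(\varepsilon-\xi_1,\ \ \xi_1-\xi_2,\ \ \xi_2^2-\xi_3,\ \ \xi_3^2-\xi_4,\ \ \pm p(\xi)-\xi_5\big).$$

The zeros are $x_\pm^*=(\varepsilon,\varepsilon,\varepsilon^2,\varepsilon^4,\pm\varepsilon^7)$. For either sign, method (7) with the divided difference (2) produces the nodes in Table 2.

**Table 2.** Iterates and errors for Example 1.

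| $k$ | $x_k$ | Error |
|---|---|---|
| 0 | $(0,0,0,0,0)$ | $\varepsilon$ |
| 1 | $(\varepsilon,0,0,0,0)$ | $\varepsilon$ |
| 2 | $(\varepsilon,\varepsilon,0,0,0)$ | $\varepsilon^2$ |
| 3 | $(\varepsilon,\varepsilon,\varepsilon^2,0,0)$ | $\varepsilon^4$ |
| 4 | $(\varepsilon,\varepsilon,\varepsilon^2,\varepsilon^4,0)$ | $\varepsilon^7$ |

The polynomial $p$ is a multiple of the cubic $wq$ from Lemma 2, so it is invisible at $x_0,\dots,x_3$. The two systems thus have the same four values and the same six divided differences. Any formula based on these data has error at least $\varepsilon^7$ for one of them.

## 6. Conclusions

For methods built from operator values and first-order divided differences at $N$ points, the maximal uniform order is the tribonacci number $T_N$. This holds in dimension at least $N$ for the integral divided difference and at least $5N$ for the coordinatewise one. In these settings, method (4) is optimal with three points, order seven is optimal with four, and a Borel method cannot do better even on a positive-measure set of quartic systems. For integral divided differences, Potra's R-order is optimal in infinite dimension, and the scalar order survives beyond three points only on the line and in the plane.

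Three questions remain open: the exact order for (2) when $3\le\dim\mathbb E<N$ and $N\ge5$, the least dimension needed for (3), and the maximal order when second-order divided differences are also supplied.
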